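# Evolutionary Charging Coordination of Electric Vehicles under Feeder Capacity Constraints and Sublinearly Growing Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinez-Piazuelo, Quijano, and Ocampo-Martinez proved asymptotic stability for primal-dual dynamics, drawn from population games, that schedule plug-in electric vehicles (PEVs) under feeder capacity constraints. Their theorem assumes instantaneous communication with an aggregator. We show that its conclusion can fail under every positive delay. We then extend it to packet networks by changing the exchanged signals and letting each PEV adapt its revision rate. For convex, twice continuously differentiable costs, the optimal equilibria set of the modified dynamics is globally asymptotically stable under unknown, heterogeneous, time-varying delays, losses, and reordering, provided that the age of the information on each link is $o(t)$. Under the same assumptions, the cost error and constraint violation are asymptotically $O(H(t)/t)$, where $H(t)$ is the number of PEVs and feeders plus the sum of the PEVs' age bounds. The applied powers respect the charger and feeder limits at all times.**

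## I. Introduction

A fleet of plug-in electric vehicles (PEVs) must share the limited capacity of its feeder lines. The authors of [1] coordinate such a fleet by combining the Smith dynamics [2] with a dynamic rule for the Lagrange multipliers. Their schedules remain nonnegative and consistent with the battery capacities without projections. Their main result [1, Theorem 3] is the asymptotic stability of the optimal equilibria set for smooth convex costs. Communication is assumed to be continuous and instantaneous, and delays and convergence rates are left for future work.

That analysis belongs to the theory of stable games and $\delta$-passivity [3], [4], [5], and related dynamics have been applied to generalized Nash equilibria [6]. Within this theory, [7] handles delayed payoffs with a regularized logit model, assuming estimated bounds on the delay and its derivative. The author of [8] handles constant revision delays in the Smith dynamics by successively lowering a common revision rate, using the largest delay. Neither of these two works treats coupled capacity constraints.

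A second line of research protects gradient-type dynamics with the wave variables of teleoperation [9], [10]. The results in [11], [12], [13], which are the closest to ours, give convergence under unknown heterogeneous *constant* delays. In discrete time, unbounded delays are covered by randomized coordinate methods [14], [15] and by a primal-dual method for a regularized Lagrangian [16]. These analyses rest on the distance to a solution, whereas the Lyapunov function of [1] measures incentives to change strategy.

In this paper we apply the wave energy balance to the *time derivatives* of the signals. Holding a value during an outage, or interpolating between samples, then creates no energy. Several ingredients are borrowed. Differential uses of waves appear in [17], transmission of wave integrals in [18], and buffering with interpolation in [19]. Wave filters are standard in teleoperation, and lowering the revision rate is the idea of [8]. The storage functions of the PEVs and the aggregator come from [1], [2], [3]. The main new step uses a Lagrangian, in the manner of a Matrosov auxiliary function, to show that the energy stored in the links also decays.

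The contributions are the following, for the smooth convex costs of [1]. First, we modify the dynamics of [1] and prove global asymptotic stability whenever the information ages are $o(t)$. The design uses no delay bound or Lipschitz constant, and no PEV waits for another. Second, we prove an asymptotic error bound for the current schedule that depends on the sum of the age bounds, so a poorly connected PEV contributes only its own term. Third, we enforce the power limits under every packet pattern. Finally, we show that the unmodified dynamics can have zero delay margin.

Section II states the problem, and Section III gives the design. Section IV contains the main results, Section V the instability example, and Section VI the conclusions. Proofs are collected in the Appendix.

## II. Problem Statement

We use the model of [1]. Let $\mathcal V$ and $\mathcal F$ be the sets of PEVs and feeders, of sizes $n_{\mathcal V}$ and $n_{\mathcal F}$. PEV $i$ has the time slots $\mathcal T^i=\{1,\dots,n_{\mathcal T^i}\}$ and a fictitious slot $0$ that absorbs unused power. Let $n_{\mathcal T}=\max_i n_{\mathcal T^i}$. The schedule of PEV $i$ lies in

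$$\Delta^i=\Big\{x^i\in\mathbb R_{\ge0}^{n_{\mathcal T^i}+1}:\ \sum_k x^i_k=m^i\Big\},$$

where $m^i\ge0$ is fixed by its remaining battery capacity. Put $\Delta=\prod_i\Delta^i$. The charger and feeder constraints are

$$g^i_{d,k}(x^i)=x^i_k-d^i\le0,\qquad g^z_{c,k}(x)=\sum_{i:\,k\in\mathcal T^i}\psi^{z,i}x^i_k-c^z_k\le0$$

for the slots $k\ge1$, with $d^i,c^z_k>0$ and $\psi^{z,i}\in\{0,1\}$. Write $g_c(x)=Ax-c$ and $g=(g_d,g_c)$, and let $y=(y_d,y_c)\in\mathbb R^{n_{\mathcal Q}}_{\ge0}$ be the multipliers. The task is to solve

$$J^*=\min\{J(x):x\in\Delta,\ g(x)\le0\}.\tag{1}$$

*Standing Assumption 1:* $J(x)=J_0(x)+\sum_iJ_i(x^i)$, where each term is convex and twice continuously differentiable on the whole space. PEV $i$ knows $J_i$, and the aggregator knows $J_0$, $A$, and $c$. □

The choice $J_0=J$ covers every cost allowed in [1]. In [1, Example 2], the aggregator needs only the term that depends on the total demand.

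With $[\cdot]_+=\max\{\cdot,0\}$, define

$$\mathcal S_k(x,p)=\sum_lx_l[p_k-p_l]_+-x_k\sum_l[p_l-p_k]_+,\qquad \mathcal D_q(y,g)=[g_q]_+-y_q[-g_q]_+.$$

The dynamics of [1] are

$$\dot x^i=\mathcal S(x^i,p^i),\qquad \dot y=\mathcal D(y,g(x)),\qquad p^i=-\nabla_{x^i}(J+y^\top g).\tag{2}$$

By [1, Theorems 1 and 2], their equilibria set $\mathcal E\subset\Delta\times\mathbb R^{n_{\mathcal Q}}_{\ge0}$ consists of the pairs with $g(x)\le0$, $y^\top g(x)=0$, and each $x^i$ supported on the largest entries of $p^i$. This set is nonempty and compact, and its $x$-components solve (1).

*Standing Assumption 2:* Each PEV has an uplink to the aggregator and a downlink from it. A packet is stamped with its sending time on a common clock, and it arrives after an arbitrary nonnegative delay or is lost. Finitely many packets are sent in any bounded interval. Simultaneous events are processed one at a time. □

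Fix $\varepsilon>0$, and regard each receiver's initial data as a packet stamped $-\varepsilon$. The *age* of a link at time $t$ is $t$ minus the largest stamp received so far. Let $\tau^i(t)\ge\varepsilon$ be a nondecreasing bound on the ages of both links of PEV $i$, and set

$$H(t)=n_{\mathcal F}+\sum_{i\in\mathcal V}\big(1+\tau^i(t)\big).$$

These functions appear only in the analysis. Throughout, $|\cdot|$ is the Euclidean norm.

## III. Decentralized Charging Control over Packet Links

### A. Reconstruction of the Transmitted Signals

Suppose a link carries samples $(s,w(s))$ of a signal $w$. The receiver maintains a continuous copy $\hat w$, starting with the stamp $s_0=-\varepsilon$.

Whenever it is idle and holds a stamp larger than the last one used, $s_{j-1}$, it selects the largest available stamp $s_j$. Call this instant $t_j$. The receiver then moves $\hat w$ linearly to $w(s_j)$ during a *ramp* of duration $\delta_j=s_j-s_{j-1}$. Between ramps it is idle and holds $\hat w$ constant. The *lag* $h(t)$ is $\varepsilon$ plus the total idle time in $[0,t]$.

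Let $h^i_\uparrow$ and $h^i_\downarrow$ be the lags of the uplink and downlink of PEV $i$. The aggregator transmits $h^i_\uparrow$ on the downlink, and the PEV's copy $\hat h^i_\uparrow$ starts at $\varepsilon$. The PEV computes

$$\rho^i=h^i_\downarrow+\hat h^i_\uparrow,\qquad T^i=16\rho^i,\qquad \theta^i=1+T^i.$$

### B. Continuous-Time Optimization Dynamics

PEV $i$ transmits $a^i=v^i+2x^i$, receives a signal $b^i$, and runs

$$\theta^i\dot x^i=\mathcal S(x^i,p^i),\qquad \dot y^i_d=\mathcal D(y^i_d,g^i_d(x^i)),\qquad T^i\dot v^i=\hat b^i-v^i,\tag{3}$$

where now

$$p^i=-\nabla J_i(x^i)-(0,y^i_d)-\pi^i,\qquad \pi^i=v^i+x^i.$$

The aggregator runs

$$\xi+\lambda=\hat a,\qquad \lambda=\nabla J_0(\xi)+A^\top y_c,\qquad \dot y_c=\mathcal D(y_c,g_c(\xi)),\tag{4}$$

and transmits $b^i=\lambda^i-\xi^i$. Thus $\xi$ estimates the schedules, and $\pi^i$ estimates the price $\lambda^i$.

By convexity, $(I+\nabla J_0)^{-1}$ is everywhere defined and 1-Lipschitz, so (4) determines $\xi$ uniquely. For the costs in [1, Example 2], the equation for $\xi$ is linear. We write $\zeta=(x,y,v,\hat b,\hat a)$.

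*Standing Assumption 3:* $x(0)\in\Delta$ and $y(0)\ge0$. The other components of $\zeta(0)$ are arbitrary. □

*Remark 1:* With ideal links and $\rho^i=0$, one has $\hat a=a$ and $v=b$. Then $\xi=x$ and $\pi=\lambda$, so (3)–(4) reduce to (2). Unlike in [1], however, the aggregator stores data for each PEV and sends individual messages. □

### C. Applied Charging Power

We use a reservation rule in the spirit of credit-based flow control. Each downlink packet to PEV $i$ carries the *grant*

$$\gamma^i=\min\Big\{[\xi^i_1]_+,\ \min_{z:\,\psi^{z,i}=1}\Big(c^z_1-\sum_{j\ne i}\psi^{z,j}\bar\gamma^j\Big)\Big\}.\tag{5}$$

Each uplink packet acknowledges the largest downlink stamp received. The *reserve* $\bar\gamma^j$ is the largest grant issued to PEV $j$ whose stamp is at least the largest acknowledged stamp known to the aggregator. Initially, every PEV holds an acknowledged zero grant stamped $-\varepsilon$.

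The applied power $u^i$ is the minimum of $x^i_1$, $d^i$, and the received grant with the largest stamp.

## IV. Analysis of the Proposed Dynamics

### A. Invariance Properties

The following results require no condition on the ages.

*Proposition 1:* For every packet pattern, (3)–(4) have a unique solution on $[0,\infty)$. It is locally Lipschitz, with $x(t)\in\Delta$ and $y(t)\ge0$. □

*Proposition 2:* For every packet pattern and all $t\ge0$, we have $0\le u^i\le d^i$ for all $i$, and $\sum_i\psi^{z,i}u^i\le c^z_1$ for all $z$. □

### B. Stability of the Equilibria Set

Relations involving derivatives are understood almost everywhere. For a transmitted locally Lipschitz signal $w$, extend $w$ affinely to $[-\varepsilon,0]$ with $w(-\varepsilon)=\hat w(0)$. Let $\alpha_j(t)\in[0,1]$ be the completed fraction of ramp $j$, and define

$$\omega(t,s)=1-\sum_j\alpha_j(t)\mathbf 1_{(s_{j-1},s_j]}(s),\qquad P_w(t)=\int_{-\varepsilon}^t\omega(t,s)|\dot w(s)|^2ds.$$

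Thus $P_w$ is the energy of the increments that have not yet been reproduced.

*Lemma 1:* On either link of PEV $i$, the lag $h$ lies between the age and $\tau^i$, and

$$|w-\hat w|^2\le hP_w,\qquad \dot P_w\le|\dot w|^2-|\dot{\hat w}|^2.\tag{6}$$

There is a locally Lipschitz $M_w$ with

$$0\le M_w\le2hP_w,\qquad P_w\le\dot M_w+2h\big(|\dot w|^2-\dot P_w\big).\tag{7}$$

Moreover, $\rho^i$ is nondecreasing and $\max\{h^i_\uparrow,h^i_\downarrow\}\le\rho^i\le2\tau^i$. In particular, $\sum_i\theta^i\le32H$. □

Let $\tilde g=(g_d(x),g_c(\xi))$, and define

$$V^i=\tfrac12\sum_{k,l}x^i_k[p^i_l-p^i_k]_+^2,\qquad D^i=\tfrac12\sum_{k,l}x^i_k[p^i_l-p^i_k]_+^3,$$

$$W=\tfrac12\sum_q\big([\tilde g_q]_+^2+y_q[-\tilde g_q]_+^2\big).$$

With $P^i=P_{a^i}$, $R^i=P_{b^i}$, and $N^i=|\hat b^i-v^i|^2/T^i=T^i|\dot v^i|^2$, the total energy is

$$E=W+\sum_iE^i,\qquad E^i=\frac{V^i}{\theta^i}+\frac{P^i+R^i+N^i}4.$$

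*Lemma 2:* The quantities $\ell^i=|\dot b^i|^2-|\dot v^i|^2-\dot R^i-\dot N^i$ are nonnegative, and

$$\dot E\le-\sum_i\Big(\frac{D^i}{(\theta^i)^2}+\frac{\ell^i}4\Big).\tag{8}$$

□

Monotonicity of $E$ alone does not give convergence, because a long link can hide a large mismatch with little energy. The quantity to control is $\sigma=\sqrt{HE}$. For this purpose, let

$$\Phi=J_0(\xi)+\sum_iJ_i(x^i),\qquad L=\Phi+y^\top\tilde g+\lambda^\top(x-\xi),\qquad G=J^*-L.$$

For $(x^*,y^*)\in\mathcal E$, put $\lambda^*=\nabla J_0(x^*)+A^\top y^*_c$. The corresponding equilibria of (3)–(4) form the compact set

$$\hat{\mathcal E}=\{(x^*,y^*,\lambda^*-x^*,\lambda^*-x^*,\lambda^*+x^*):(x^*,y^*)\in\mathcal E\}.$$

The sizes of the equilibrium prices and of the current prices are measured by

$$\Lambda=\max_{\mathcal E}\|(y^*,\lambda^*,\nabla J_0(x^*))\|_\infty,\qquad B=1+\Lambda+\|(y,\lambda,\nabla J_0(x),\nabla J_0(\xi))\|_\infty.$$

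Below, $C$ denotes constants that depend only on $n_{\mathcal T}$ and $\max_im^i$, and $K$ denotes constants that depend only on the problem data. Both may change from line to line.

*Lemma 3:* At all times,

$$G\ge-C\sigma,\qquad |G|+|J(x)-J^*|+\|[g(x)]_+\|_\infty\le CB\sigma.\tag{9}$$

For every $\epsilon_1>0$ there is $\sigma_1>0$, depending only on $\epsilon_1$ and the problem data, such that $\sigma\le\sigma_1$ implies $\operatorname{dist}(\zeta,\hat{\mathcal E})\le\epsilon_1$ and $B\le2+2\Lambda$. □

*Lemma 4:* For all $0\le s\le t$,

$$\tfrac12(t-s)E(t)+G(t)\le G(s)+C\big(H(t)(t-s)\big)^{1/3}E(s)^{2/3}+CH(t)E(s).\tag{10}$$

□

These lemmas lead to the main results.

*Theorem 1:* Under Standing Assumptions 1–3, suppose that $\tau^i(t)/t\to0$ for every $i$. Then $\hat{\mathcal E}$ is globally asymptotically stable under (3)–(4), in the following sense.

(i) For every $\epsilon_1>0$ there is $\epsilon_0>0$ such that $\operatorname{dist}(\zeta(0),\hat{\mathcal E})\le\epsilon_0$ implies $\operatorname{dist}(\zeta(t),\hat{\mathcal E})\le\epsilon_1$ for all $t\ge0$. The same $\epsilon_0$ serves all packet patterns obeying the bounds $\tau^i$.

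(ii) Every solution approaches $\hat{\mathcal E}$. In particular, $(x(t),y(t))$ approaches $\mathcal E$. □

*Theorem 2:* Under the hypotheses of Theorem 1, every solution satisfies

$$\limsup_{t\to\infty}\frac t{H(t)}\Big(|J(x(t))-J^*|+\|[g(x(t))]_+\|_\infty\Big)\le C(1+\Lambda)^2,$$

where $C$ depends only on $n_{\mathcal T}$ and $\max_im^i$. Moreover, $u^i(t)-x^i_1(t)\to0$ for every $i$. □

*Remark 2:* Bounded ages of any size give the rate $O(1/t)$, and ages $O(t^\beta)$ with $0<\beta<1$ give $O(t^{\beta-1})$. If $n_{\mathcal F}\le n_{\mathcal V}$, the error per vehicle is eventually at most $C(1+\Lambda)^2(1+\bar\tau(t))/t$, where $\bar\tau$ is the mean of the $\tau^i$. The time from which this holds may depend on the instance, the initial state, and the slowest link. □

## V. An Illustrative Example

We compare the two dynamics analytically. Take one PEV, one slot, and one feeder, with $m^1=2$, $d^1=3$, $c^1_1=1$, $\psi^{1,1}=1$, and $J(x)=x^1_0$. The only point of $\mathcal E$ is $x=(1,1)$, $y_d=0$, $y_c=1$.

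*Proposition 3:* In this example, let the payoff in (2) use $y_c(t-\tau)$ in place of $y_c(t)$. Then the equilibrium is unstable for every constant $\tau>0$. □

In contrast, Theorems 1 and 2 give global asymptotic stability and error $O(1/t)$ for (3)–(4), for every constant delay and every sampling period.

## VI. Concluding Remarks and Future Work

After a change of the exchanged signals and revision rates, the stability theorem of [1] holds globally, with an error bound, over packet networks whose ages are $o(t)$. As in that theorem, the problem data are fixed and convergence is to the equilibria set. We have not shown that the condition $o(t)$ is necessary or that the rate is optimal. These questions, and fleets with persistent arrivals and departures, are natural next steps.

## Appendix

### A. Proof of Proposition 1

Bounded intervals contain finitely many packet events and ramp ends. Between them, $\hat a$, $\hat b$, and $\rho^i\ge2\varepsilon$ are affine in time and determined by past data. Hence (3)–(4) are ordinary differential equations with locally Lipschitz right-hand sides.

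The entries of $\mathcal S$ sum to zero. Also, $\mathcal S_k\ge0$ when $x\ge0$ and $x_k=0$, and $\mathcal D_q\ge0$ when $y_q=0$. This gives invariance.

Finally, $x$ is bounded, $v$ obeys a linear equation, and $\dot y_q\le[\tilde g_q]_+\le K(1+|\hat a|+|y|)$. Since $y\ge0$, there is no finite escape time. ■

### B. Proof of Proposition 2

The inequalities $\sum_j\psi^{z,j}\bar\gamma^j\le c^z_1$ hold initially. An acknowledgment cannot increase a reserve. A new grant is nonnegative and replaces $\bar\gamma^i$ by $\max\{\bar\gamma^i,\gamma^i\}$, which preserves the inequalities by (5). The grant in use is at least as recent as every acknowledged one, so $u^i\le\bar\gamma^i$. The bounds $0\le u^i\le d^i$ follow from the definition of $u^i$. ■

### C. Proof of Lemma 1

During ramp $j$ we have $h=t_j-s_{j-1}$. Since $t_j\ge s_j$, it follows that $\delta_j\le h$, that $t-s_j\le h$, and that $t-s_{j-1}\le2h$. While the receiver is idle, $h$ equals the age. As $h$ grows only while idle, it lies between the age and $\tau^i$.

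By construction,

$$w(t)-\hat w(t)=\int_{-\varepsilon}^t\omega(t,s)\dot w(s)\,ds,\qquad h(t)=\int_{-\varepsilon}^t\omega(t,s)\,ds.\tag{11}$$

The Cauchy–Schwarz inequality gives the first part of (6). The quantity $|\dot w|^2-\dot P_w$ vanishes while idle. During ramp $j$ it equals $\delta_j^{-1}\int_{s_{j-1}}^{s_j}|\dot w|^2\ge|\dot{\hat w}|^2$. This gives the second part.

Set $M_w=\int_{-\varepsilon}^t(t-s)\,\omega(t,s)|\dot w(s)|^2ds$. On the support of $\omega(t,\cdot)$ we have $t-s\le2h$, so $M_w\le2hP_w$. While idle, $\dot M_w=P_w$. During ramp $j$,

$$\dot M_w=P_w-\delta_j^{-1}\int_{s_{j-1}}^{s_j}(t-s)|\dot w(s)|^2ds\ge P_w-2h(|\dot w|^2-\dot P_w).$$

This proves (7).

Finally, $0\le\dot h_\uparrow\le1$. Hence $\hat h_\uparrow$ is nondecreasing, and (11) gives $0\le h_\uparrow-\hat h_\uparrow\le h_\downarrow$. The claims about $\rho^i$ follow. ■

### D. Proof of Lemma 2

We omit the index $i$ where possible. Direct computation gives

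$$\nabla_pV=\mathcal S,\quad p^\top\mathcal S=2V,\quad \nabla_{\tilde g}W=\mathcal D,\quad \tilde g^\top\mathcal D=2W,\quad (\nabla_yW)^\top\mathcal D\le0.\tag{12}$$

Let $\Gamma_k=\partial V/\partial x_k=\frac12\sum_j[p_j-p_k]_+^2$. If $p_l>p_k$, termwise comparison gives $\Gamma_k-\Gamma_l\ge\frac12(p_l-p_k)^2$. Hence

$$\Gamma^\top\mathcal S=\sum_{k,l}x_k[p_l-p_k]_+(\Gamma_l-\Gamma_k)\le-D.$$

Since $\theta$ is nondecreasing, $\frac d{dt}(V/\theta)\le-D/\theta^2+\dot x^\top\dot p$. Also $\dot W\le\dot y^\top\dot{\tilde g}$. Adding these and using convexity of $J_0$ and the $J_i$,

$$\frac d{dt}\Big(W+\sum_i\frac{V^i}{\theta^i}\Big)\le-\sum_i\frac{D^i}{(\theta^i)^2}-\dot x^\top\dot\pi+\dot\xi^\top\dot\lambda.$$

The relations $a=\pi+x$, $v=\pi-x$, $\hat a=\lambda+\xi$, and $b=\lambda-\xi$ give

$$4\dot x^\top\dot\pi=|\dot a|^2-|\dot v|^2,\qquad 4\dot\xi^\top\dot\lambda=|\dot{\hat a}|^2-|\dot b|^2.$$

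Now (8) follows from (6) for the uplinks and the definition of $\ell$.

Since $T$ is nondecreasing, $\dot N\le2\dot v^\top(\dot{\hat b}-\dot v)\le|\dot{\hat b}|^2-|\dot v|^2$. Together with (6) for the downlink, this shows $\ell\ge0$. ■

### E. Proof of Lemma 3

Define the mismatches $e=a-\hat a$ and $f=b-v$. For each PEV,

$$x-\xi=\tfrac12(e+f),\qquad \lambda-\pi=\tfrac12(f-e),\qquad f=(b-\hat b)+T\dot v.\tag{13}$$

By (6),

$$|e^i|^2\le\rho^iP^i,\qquad |b^i-\hat b^i|^2\le\rho^iR^i,\qquad |e^i|^2+|f^i|^2\le8\theta^iE^i.\tag{14}$$

Since also $V^i\le\theta^iE^i$, the Cauchy–Schwarz inequality over $i$ yields

$$\sum_i\Big(|x^i-\xi^i|+|\lambda^i-\pi^i|+\sqrt{V^i}\Big)\le C\sigma.\tag{15}$$

For any $\tilde x\in\Delta$,

$$(p^i)^\top(\tilde x^i-x^i)\le\sum_kx^i_k\big(\max_lp^i_l-p^i_k\big)\le\sqrt{2m^iV^i}.$$

Convexity of $J_i$ at $x^i$ and of $J_0$ at $\xi$ therefore gives

$$J(\tilde x)+y^\top g(\tilde x)\ge L+\sum_i(\lambda^i-\pi^i-p^i)^\top(\tilde x^i-x^i)\ge L-C\sigma.\tag{16}$$

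Taking $\tilde x$ optimal shows $L-J^*\le C\sigma$, the first part of (9).

Convexity at a point of $\mathcal E$ similarly gives

$$\Phi+y^{*\top}\tilde g\ge J^*-\lambda^{*\top}(x-\xi).$$

Because $n_{\mathcal Q}\le n_{\mathcal T}H$, we have

$$y^{*\top}\tilde g\le\Lambda\sqrt{2n_{\mathcal Q}W}\le CB\sigma,\qquad -y^\top\tilde g\le\sqrt{2\|y\|_1W}\le CB\sigma.$$

With (15), each of $J^*-\Phi$, $\Phi-L$, and $L-J^*$ is at most $CB\sigma$. They sum to zero, so their absolute values obey a bound of the same form.

Convexity also gives $|J(x)-\Phi|\le B\|x-\xi\|_1$. Since $A$ has entries in $\{0,1\}$, we have $\|[g(x)]_+\|_\infty\le\sqrt{2W}+\|x-\xi\|_1$. This proves (9).

Now suppose $\sigma\le1$. By (15), $\xi$ lies in a fixed compact set, so $B\le K(1+\|y\|_1)$. Apply (16) to the schedule that puts all mass in slot $0$. Its constraint values are at most $-\mu$, where $\mu=\min\{d^i,c^z_k\}>0$. Using (9),

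$$\mu\|y\|_1\le K+K(1+\|y\|_1)\sigma.$$

Thus $y$ and $\lambda$ are uniformly bounded once $\sigma$ is small enough.

Consider any sequence of states, on any solutions, with $\sigma\to0$. Along a subsequence, $(x,y)$ converges. By (15) and the definition of $E$, the quantities $x-\xi$, $\pi-\lambda$, $V^i$, $W$, and $\hat b-v$ tend to zero. Hence the limit of $(x,y)$ lies in $\mathcal E$, the limit of $\zeta$ lies in $\hat{\mathcal E}$, and the limit of $B$ is at most $1+2\Lambda$. The last claim follows by contradiction. ■

### F. Proof of Lemma 4

*Step 1: Derivative of the Lagrangian.* By (3), (4), and (12),

$$\dot L=2W-2\sum_iV^i/\theta^i+\dot\lambda^\top(x-\xi)+(\lambda-\pi)^\top\dot x.$$

Use (13) and $\lambda=v+x+\frac12(f-e)$. The contribution of one PEV to the last two terms is

$$\tfrac12\dot v^\top(e+f)+\dot x^\top f+\tfrac14(\dot f-\dot e)^\top(e+f)=\Xi+\dot Q,$$

where, since $\dot b=\dot v+\dot f$,

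$$\Xi=\tfrac12\dot v^\top f+\dot x^\top f+\tfrac12\dot b^\top e,\qquad Q=\tfrac18\big(|f|^2-|e|^2-2e^\top f\big).$$

By (14), $|Q|\le2\theta E$. Setting $\Omega=\frac18(P+R+N)-\Xi$, we obtain

$$\tfrac12E-\dot L\le\sum_i\big(\tfrac52V^i/\theta^i+\Omega^i-\dot Q^i\big).\tag{17}$$

Young's inequality, (13), and (14) give

$$\begin{aligned}
\tfrac12\dot v^\top f&\ge\tfrac12N-\tfrac14\rho|\dot v|^2-\tfrac14R,\\
\dot x^\top f&\ge-(\tfrac12\rho+2T)|\dot x|^2-\tfrac12R-\tfrac18N,\\
\tfrac12\dot b^\top e&\ge-\tfrac14\rho|\dot b|^2-\tfrac14P.
\end{aligned}$$

Therefore

$$\Omega\le-\tfrac14N+\tfrac38P+\tfrac78R+\tfrac14\rho\big(|\dot v|^2+|\dot b|^2\big)+(\tfrac12\rho+2T)|\dot x|^2.\tag{18}$$

*Step 2: The filter dominates the links.* For families indexed by the PEVs, write $X\preceq Y$ if

$$\sum_i\int_s^t(X^i-Y^i)\le C_0H(t)E(s)\quad\text{for all }0\le s\le t,$$

with a numerical constant $C_0$. This relation is transitive and is preserved by nonnegative linear combinations. Since $E$ is nonincreasing and $\sum_i\theta^i\le32H$, three rules hold.

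- If $|Z^i|$ is at most a numerical multiple of $\theta^iE$, then $\pm\dot Z\preceq0$. This applies to $Q$, $M_a$, and $M_b$.
- For $X\in\{P,R,N\}$, we have $\pm\rho\dot X\preceq0$. Indeed, $\int_s^t\rho\dot X=[\rho X]_s^t-\int_s^t\dot\rho X$, where $\dot\rho\ge0$ and $0\le X\le4E(s)$.
- We have $\rho\ell\preceq0$, because $\ell\ge0$ and $\sum_i\int_s^t\ell^i\le4E(s)$ by (8).

The definition of $\ell$ now gives $\rho|\dot b|^2\preceq\rho|\dot v|^2$. In (7), the factor $|\dot w|^2-\dot P_w$ is nonnegative, so $h$ may be replaced by $\rho$. It follows that

$$R\preceq2\rho|\dot b|^2\preceq2\rho|\dot v|^2,\qquad P\preceq2\rho|\dot a|^2\le4\rho|\dot v|^2+16\rho|\dot x|^2.$$

Substitute these into (18), with $T=16\rho$ and $N=16\rho|\dot v|^2$:

$$\Omega\preceq\big(-4+\tfrac32+\tfrac74+\tfrac12\big)\rho|\dot v|^2+\big(6+\tfrac12+32\big)\rho|\dot x|^2\le3\theta|\dot x|^2.\tag{19}$$

*Step 3: Dissipation of the Smith dynamics.* The weights $x_k$, summed over all pairs $(k,l)$, total at most $(n_{\mathcal T}+1)m^i$. The Cauchy–Schwarz and Hölder inequalities therefore give

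$$|\mathcal S|^2\le2\Big(\sum_{k,l}x_k[p_l-p_k]_+\Big)^2\le CV,\qquad V\le CD^{2/3}.\tag{20}$$

In particular, $\theta|\dot x|^2\le CV/\theta$. Hölder's inequality over both $i$ and time, together with (8), yields

$$\int_s^t\sum_i\frac{V^i}{\theta^i}\le C\int_s^t\sum_i\Big(\frac{D^i}{(\theta^i)^2}\Big)^{2/3}(\theta^i)^{1/3}\le CE(s)^{2/3}\big(H(t)(t-s)\big)^{1/3}.$$

Integrate (17), use (19), and note that $\int_s^tE\ge(t-s)E(t)$. This proves (10). ■

### G. Proof of Theorem 1

Define

$$F(s)=sE(s),\qquad \eta(s)=H(2s)/s,\qquad U=\tfrac14F+G.$$

By hypothesis, $\eta(s)\to0$. Both $\sigma(s)^2$ and $\sigma(2s)^2$ are at most $\eta(s)F(s)$. Taking $t=2s$ in (10) and applying Young's inequality gives, once $\eta(s)$ is small,

$$U(2s)\le G(s)+\tfrac1{16}F(s)+C\eta(s).\tag{21}$$

The first part of (9) gives

$$U\ge\tfrac18F-C\eta.\tag{22}$$

Let $\sigma_0$ be the threshold of Lemma 3 for $\epsilon_1=1$. There are two cases at time $s$.

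If $\eta F\le\sigma_0^2$, then $G\le K\sqrt{\eta F}\le\frac18F+K\eta$. Applying this to half of $G(s)$ in (21) gives $U(2s)\le\frac12U(s)+K\eta(s)$.

If $\eta F>\sigma_0^2$, then (21) gives $U(2s)\le U(s)-\frac3{16}\sigma_0^2/\eta(s)+C\eta(s)$.

Consequently, there is $S_0>0$, depending only on the problem data and $H$, such that

$$U(2s)\le\max\{U(s),1\}\quad\text{for all }s\ge S_0.$$

Fix $S\ge S_0$ and let $\bar U=\max\{1,\max_{[S,2S]}U\}$. Induction over dyadic intervals gives $U\le\bar U$ on $[S,\infty)$. By (22),

$$\sigma(s)^2\le\eta(s)F(s)\le8\eta(s)\big(\bar U+C\eta(s)\big),\qquad s\ge S.\tag{23}$$

Thus $\sigma\to0$, and Lemma 3 proves (ii).

For (i), take $\sigma_1\le\sigma_0$ from Lemma 3. Choose $S\ge S_0$ so that $8\eta(1+C\eta)\le\sigma_1^2$ on $[S,\infty)$. We have $\rho^i(0)=2\varepsilon$ and $P_w(0)=|w(0)-\hat w(0)|^2/\varepsilon$. Hence $E(0)$ is a continuous function of $\zeta(0)$ alone, and it vanishes on the compact set $\hat{\mathcal E}$.

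For small enough $\epsilon_0$, it follows that on $[0,2S]$

$$\sigma^2\le H(2S)E(0)\le\sigma_1^2,\qquad U\le\tfrac12SE(0)+K\sqrt{H(2S)E(0)}\le1.$$

Then $\bar U=1$, and (23) extends the bound $\sigma\le\sigma_1$ to all later times. None of these choices depends on the packet pattern. ■

### H. Proof of Theorem 2

Since $\sigma\to0$, eventually $B\le2+2\Lambda$. Then $|G(s)|+|G(2s)|\le C(1+\Lambda)\sqrt{\eta(s)F(s)}$ by (9). From (21) and Young's inequality,

$$F(2s)\le\tfrac38F(s)+C(1+\Lambda)^2\eta(s).$$

Let $\phi(s)=sF(s)/H(s)=(s\sigma(s)/H(s))^2$. As $H$ is nondecreasing,

$$\phi(2s)\le\tfrac34\phi(s)+C(1+\Lambda)^2$$

for all large $s$. Since $\phi$ is locally bounded, iteration gives $\limsup\phi\le C(1+\Lambda)^2$. The error bound now follows from (9).

It remains to treat the applied powers. Let $h$ be either lag of PEV $i$, and let $t-h(t)\le s\le t$. For large $t$ we have $s\ge t/2$. For $t'\in[s,t]$ we have $\theta^i(t')\ge h(t')\ge t'-s$, because $h$ is 1-Lipschitz. Also $|\dot x^i|^2\le CE/\theta^i$ by (20). Integrating and using (23),

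$$|x^i(t)-x^i(s)|\le C\sqrt{H(t)E(t/2)}=C\sqrt{\eta(t/2)F(t/2)}\to0.\tag{24}$$

At time $t$, the newest uplink packet from PEV $j$ has a stamp $t'\ge t-h^j_\uparrow(t)$. It acknowledges a stamp of at least $t'-h^j_\downarrow(t')$. Applying (24) twice, and using $\xi-x\to0$, gives $\bar\gamma^j(t)\le x^j_1(t)+o(1)$.

Since $[g(x)]_+\to0$, rule (5) shows that a grant issued to PEV $i$ at time $t$ equals $x^i_1(t)+o(1)$. The grant in use at time $t$ was issued in $[t-h^i_\downarrow(t),t]$. A last application of (24), together with $x^i_1\le d^i+o(1)$, gives $u^i-x^i_1\to0$. ■

### I. Proof of Proposition 3

The set $y_d=0$ is invariant. On it, $X=x^1_1-1$ and $Y=y_c-1$ satisfy

$$\dot X=-Y(t-\tau)-X\,|Y(t-\tau)|,\qquad \dot Y=X-Y[-X]_+.$$

The linear part has the characteristic equation $\nu^2e^{\nu\tau}=-1$. By continuity, some $\beta\in(0,\pi/2)$ satisfies $2\beta e^{\beta\tan\beta}/\cos\beta=\tau$. Then $\nu=(2\beta/\tau)(\tan\beta+\mathrm i)$ satisfies $\nu e^{\nu\tau/2}=\mathrm i$, so it is a root with positive real part.

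By Gronwall's inequality, the time-$\tau$ map on $C([-\tau,0],\mathbb R^2)$ is continuous near zero and has the form $\varphi\mapsto\mathcal M\varphi+O(\|\varphi\|^2)$. Here $\mathcal M$ is bounded and linear, with spectral radius at least $|e^{\nu\tau}|>1$. Zero is an unstable fixed point of any map on a Banach space with these properties [20, Theorem 5.1.5]. ■
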